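# Learning the Common Eigenfunctions of Many Tasks From Two Examples per Task

Claude

*Autonomous unpublished manuscript*

***Abstract*— Eigenfunction-based multitask learning assumes that the integral operators of related tasks have some eigenfunctions in common, while the others are unique to each task. In this paper, we show that the common ones can be found without any assumption on the unique ones. We score a system of $k$ orthonormal functions by its squared eigen-residual, averaged over the tasks. For every $k$, our polynomial-time algorithm comes within a factor $O(\log k)$ of the best system in a given dictionary. It needs no eigengap, commutativity, or generative model. The factor is independent of the dimension and of the number of tasks, and it becomes a constant if one percent of the functions may be dropped. Given $T$ tasks with $n\ge2$ unlabeled examples each, the guarantee holds with an additional dimension-free term of order $\sqrt{k/(nT)}$. For bounded $n$, this rate is minimax optimal up to the logarithm, and for $n=1$ no number of tasks suffices. The main tool is a rounding theorem that turns a fractional system of vectors into an orthonormal one while controlling the residual of every self-adjoint operator.**

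***Index Terms*— Approximation algorithms, common eigenfunctions, minimax rates, multitask learning, task relatedness.**

## I. Introduction

Multitask learning is most useful when there are many tasks and each has few examples. No task can then be understood alone, and the learner must discover a structure that the tasks share.

The shared structure is usually taken to be a set of features [1] or a set of parameters [2]. Tian *et al.* [3] suggested a third choice. Every task defines an integral operator on a reproducing kernel Hilbert space (RKHS), and related tasks should have a few eigenfunctions in common alongside unique ones. Their method pools the leading empirical eigenfunctions [4] of all tasks into a dictionary, and they argue that the shared part of the model is learned at the rate $1/\sqrt{nT}$, where $T$ is the number of tasks and $n$ is the number of examples per task.

In this paper, we address the question behind that proposal: can the common eigenfunctions themselves be found? The eigenfunctions of a single task are poorly estimated when $n$ is small. Those of the pooled operator are not determined when its eigenvalues coincide. Even if the operators are known exactly, the search is a nonconvex quartic problem. Diagonalizing them all approximately does not solve it, because the error of a full basis may be dominated by the unique parts.

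We give an efficient algorithm that finds $k$ functions whose residual is within $O(\log k)$ of the optimum, for arbitrary operators and arbitrary $k$. We then show that two examples per task suffice and that one does not. The statistical error decreases as $1/\sqrt{nT}$, regardless of the dimension of the RKHS or of the dictionary.

Section II reviews earlier work, and Section III describes the method. Section IV proves its guarantees, Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

Flury introduced common principal components [5] and the partial model in which only some eigenvectors are shared [6]. Benko *et al.* [7] studied a functional version. Wang *et al.* [8] gave estimators for the partial model that are consistent as either the number of matrices or the sample size grows. Their estimators select among the eigenvectors of the average matrix, and their analysis assumes that the model holds exactly. Sharp multitask rates are known for other forms of sharing, such as similar principal subspaces [9] and a shared subspace of predictors [10].

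The case of a full basis is the joint diagonalization problem, which is commonly treated by Jacobi iterations [11]. For $T$ matrices of order $d$, He and Kressner [12, Th. 8] proved a gap-free bound for a randomized method. It amounts to a factor $O(d^7T^2)$ in the squared error. Li *et al.* [13] extracted approximate common eigenvectors one at a time and analyzed almost commuting matrices. Loring and Vides [14] proposed an algorithm for truncated joint eigenbases. Gilman *et al.* [15] studied a semidefinite relaxation for sums of different quadratic forms over orthonormal systems and proved that it is tight near commuting inputs. Our program (6) has this form.

Two further ingredients are borrowed. Our search for eigenvalues is a matrix version of Eldan's stochastic localization [16], analyzed from the information-theoretic viewpoint of [17]. Our rounding step extends randomly pivoted Gram–Schmidt orthogonalization, which samples projection determinantal processes [18]. Related pivoting schemes are used to localize orbitals [19]. The law in Theorem 2(i) is the familiar law of the size of a determinantal process [18]. The contribution of that theorem is the residual bound (ii) for systems that need not resolve the identity.

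None of these works gives a worst-case approximation ratio for a prescribed number of common eigenfunctions when the remaining parts of the operators are arbitrary.

## III. Common Eigenfunction Learning Method

We first define the objective, then estimate it from data, and finally describe how to minimize it. All spaces are real. The norm of an operator or matrix is the Hilbert–Schmidt norm unless stated otherwise.

### A. Common Eigenfunctions

Let $K$ be a Mercer kernel with $K(x,x)\le1$ and separable RKHS $\mathcal H$. Put $P_x=K(\cdot,x)\otimes K(\cdot,x)$, so that $\|P_x\|\le1$. Task $t\in\{1,\dots,T\}$ has an input distribution $\rho_t$ and the integral operator $L_t=\mathbb E_{x\sim\rho_t}P_x$. We observe independent examples $x_{ti}\sim\rho_t$, $i=1,\dots,n$.

For a self-adjoint operator $X$ and a finite orthonormal system $\Phi=(\phi_j)$, define
$$|X|_\Phi^2=\sum_j\big\|X\phi_j-\langle\phi_j,X\phi_j\rangle\phi_j\big\|^2,\qquad \mathcal R(\Phi)=\frac1T\sum_{t=1}^T|L_t|_\Phi^2. \tag{1}$$
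The map $X\mapsto|X|_\Phi$ is a seminorm bounded by $\|X\|$, so $\mathcal R\le1$. We have $\mathcal R(\Phi)=0$ exactly when every $\phi_j$ is an eigenfunction of every task. The eigenvalues may differ between tasks.

The objective also has a meaning for regression. If task $t$ has a regression function $f_t$ with $\|f_t\|\le1$, then $\mathbb E_t[y\phi_j(x)]=\langle f_t,L_t\phi_j\rangle$, and hence
$$\frac1T\sum_{t,j}\Big(\mathbb E_t[y\phi_j(x)]-\langle f_t,\phi_j\rangle\,\mathbb E_t[\phi_j(x)^2]\Big)^2\le\mathcal R(\Phi).$$
Thus $\mathcal R$ bounds the interference between the coefficient of each shared function and the rest of the model.

Functions that almost vanish under every $\rho_t$ have a small residual for a trivial reason. We therefore search within a *dictionary*, a subspace $F\subseteq\mathcal H$ of finite dimension $d\ge k$. It may depend on the data, as it does in [3]. Let $\mathcal R_k^*(F)$ be the minimum of $\mathcal R$ over orthonormal systems of size $k$ in $F$. We omit the trivial case $d=1$.

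### B. Estimating the Objective From Pairs of Examples

Let $\mathcal S$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on $\mathcal H$. For $X,Y\in\mathcal S$, put $\Gamma(X,Y)=(X\otimes Y,\,XY)$. This pair consists of an operator on $\mathcal S$ and an operator on $\mathcal H$. In the Hilbert direct sum norm, $\|\Gamma(X,Y)\|\le\sqrt2\|X\|\|Y\|$. For such a pair $\Theta=(\mathcal M,N)$, define the linear functional
$$\ell_\Phi(\Theta)=\sum_j\Big(\langle\phi_j,N\phi_j\rangle-\big\langle\phi_j\otimes\phi_j,\mathcal M(\phi_j\otimes\phi_j)\big\rangle\Big).$$
The operators $\phi_j\otimes\phi_j$ are orthonormal. For systems of size at most $k$, we therefore have
$$\ell_\Phi(\Gamma(X,X))=|X|_\Phi^2,\qquad|\ell_\Phi(\Theta)|\le\sqrt{2k}\,\|\Theta\|. \tag{2}$$

For $n\ge2$, we form the U-statistic
$$\hat\Theta=\frac1{Tn(n-1)}\sum_t\sum_{i\ne i'}\Gamma(P_{x_{ti}},P_{x_{ti'}}).$$
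The estimate $\ell_\Phi(\hat\Theta)$ is unbiased for $\mathcal R(\Phi)$. However, it need not be a sum of squared residuals, which the optimization algorithm requires.

To restore this form, write $\Theta_F$ for the pair obtained by compressing $N$ to $F$ and $\mathcal M$ to the self-adjoint operators on $F$. Compression does not increase norms, and it preserves $\ell_\Phi$ for $\Phi\subset F$. Consider the cone
$$\mathcal C=\Big\{\Big(\sum_iX_i\otimes X_i,\ \sum_iX_i^2+W\Big):\ X_i,W\text{ self-adjoint on }F,\ W\succeq0\Big\}.$$
It is described by $\mathcal M\succeq0$ and $N\succeq\pi(\mathcal M)$, where $\pi$ is the linear map with $\pi(X\otimes Y)=XY$. It contains $\Gamma(X,X)_F$ for every $X\in\mathcal S$, because the compression of $X^2$ dominates the square of the compression of $X$.

Put $\gamma=1/(nT)$. By semidefinite programming, we find $\tilde\Theta\in\mathcal C$ with
$$\|\tilde\Theta-\hat\Theta_F\|\le\operatorname{dist}(\hat\Theta_F,\mathcal C)+\gamma. \tag{3}$$
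Represent $\tilde\Theta$ by $W$ and at most $d(d+1)/2$ operators $X_i$. On $F\oplus F$, take the operators
$$\frac12\begin{pmatrix}X_i&0\\0&0\end{pmatrix}\quad\text{and}\quad\frac12\begin{pmatrix}0&W^{1/2}\\W^{1/2}&0\end{pmatrix}. \tag{4}$$
Identify $F$ with the first summand. The squared residuals of these operators at any $\Phi\subset F$ sum to $\ell_\Phi(\tilde\Theta)/4$. Since $0\in\mathcal C$, we have $\|\tilde\Theta\|\le2\sqrt2+\gamma\le4$. Hence the sum of their squares, compressed to $F$, is at most $I$.

### C. Optimization Algorithm

Now let $A_1,\dots,A_p$ be arbitrary self-adjoint operators on a finite-dimensional space containing $F$. Let $B_t$ and $N$ be the compressions of $A_t$ and $\sum_tA_t^2$ to $F$. We scale the operators so that $N\preceq I$, and we note that $\sum_tB_t^2\preceq N$. For a unit vector $u\in F$, put
$$\mu(u)=(\langle u,B_tu\rangle)_{t\le p},\qquad\operatorname{res}(u)=\sum_t\|A_tu-\mu_t(u)u\|^2=\langle u,Nu\rangle-\|\mu(u)\|^2.$$
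Let $\mathrm{OPT}_k$ be the minimum of $\sum_j\operatorname{res}(u_j)$ over orthonormal $u_1,\dots,u_k\in F$. For $z\in\mathbb R^p$, the operator $H_z=N-2\sum_tz_tB_t+\|z\|^2I$ satisfies
$$\langle u,H_zu\rangle=\operatorname{res}(u)+\|z-\mu(u)\|^2. \tag{5}$$
The algorithm has three stages.

*1) Search.* We first list candidates for the eigenvalue vectors $\mu(u_j)$. For $s\ge0$ and $\omega\in\mathbb R^p$, let
$$G(s,\omega)=\sum_t\omega_tB_t-\frac s2N,\qquad\varrho=\frac{e^G}{\operatorname{tr}e^G},\qquad y(s,\omega)=(\operatorname{tr}\varrho B_t)_{t\le p}.$$
Given $\eta\in(0,1)$, let $J$ be the least nonnegative integer with $2^J\eta\ge\frac14\ln d$. One *run* draws $\xi$ uniformly from $[0,1]$ and independent standard Gaussian vectors $g_j\in\mathbb R^p$. It sets $s_j=2^{j-\xi}$ and computes
$$\omega^0=\sqrt{s_0}\,g_0,\qquad z^j=y(s_j,\omega^j),\qquad\omega^{j+1}=\omega^j+s_jz^j+\sqrt{s_j}\,g_{j+1}.$$
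Its output is $z^0,\dots,z^J$.

*2) Relaxation.* Given a list $\mathcal Z$ of candidates, we solve the following program over operators on $F$:
$$\min\sum_{z\in\mathcal Z}\operatorname{tr}(H_zM_z)\quad\text{s.t.}\quad M_z\succeq0,\quad\sum_zM_z\preceq I,\quad\sum_z\operatorname{tr}M_z=k. \tag{6}$$
We write each $M_z$ as a sum of terms $vv^\top$ and collect all these vectors as the columns $v_a$ of a matrix $V$.

*3) Rounding.* We let $V$ evolve in continuous time, always writing $S=VV^\top$.

- At rate $\|v_a\|^2$, column $a$ is *selected*. We output $u=v_a/\|v_a\|$ and replace $V$ by $(I-uu^\top)V$.
- Between selections, $V$ follows the flow $\dot V=-\frac12(I-S)V$.

Started from $V$, the flow reaches $(S+e^s(I-S))^{-1/2}V$ after time $s$. It preserves the column space and the inequality $S\preceq I$. A selection also preserves this inequality, and it lowers the rank by one. The output is therefore an orthonormal system in $F$.

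> **Algorithm 1** Finding Common Eigenfunctions
>
> **Input:** $B_1,\dots,B_p$ and $N$; integers $1\le m\le k\le d$; $\epsilon,\delta\in(0,1)$.
>
> 1. Let $\mathcal Z$ collect the outputs of $\lceil5d^2\ln(2k/\delta)\rceil$ independent runs with $\eta=\epsilon/k$.
> 2. Find a feasible point of (6) within $\epsilon$ of the minimum, and form $V$.
> 3. Round $V$ independently $\lceil8\ln(2/\delta)\rceil$ times, each up to time $\tau=\ln\frac{4k}{k-m+1}$.
> 4. From each rounding with at least $m$ outputs, keep the first $m$. Return the system with the smallest total residual, or any $m$ orthonormal vectors of $F$ if none was kept.

The learned system $\hat\Phi$ is the output of Algorithm 1 for the operators (4), with $\epsilon=\delta=\gamma$.

### D. Time Complexity Analysis

We count real arithmetic operations and treat symmetric eigendecomposition, elementary functions, and sampling from standard distributions as exact. Each candidate costs one eigendecomposition of order $d$, and $J=O(\log(2d/\epsilon))$. Program (6) has a bounded feasible set with the relative interior point $M_z=kI/(d|\mathcal Z|)$, so an interior-point method applies.

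The rounding needs no time discretization. If $S$ has eigenvalues $\sigma_i$, the probability of no selection during the next $s$ units of time is
$$\exp\Big(-\int_0^s\operatorname{tr}S(s')\,ds'\Big)=\prod_i(1-\sigma_i+\sigma_ie^{-s}).$$
The waiting time is thus a minimum of independent unit exponential variables, of which the $i$th is present with probability $\sigma_i$. There are at most $d$ selections.

Algorithm 1 therefore runs in time polynomial in $d$, $p$, $\log(1/\epsilon)$, and $\log(1/\delta)$. The pair $\hat\Theta_F$ is computed from kernel values and the values of an orthonormal basis of $F$ at the examples. The whole method is polynomial in $d$, $n$, and $T$.

## IV. Theoretical Analysis

We first analyze Algorithm 1 for known operators and then bound the error caused by sampling.

### A. Approximation Guarantee

***Theorem 1:*** With probability at least $1-\delta$, Algorithm 1 returns orthonormal $u_1,\dots,u_m\in F$ with
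$$\sum_{j=1}^m\operatorname{res}(u_j)\le2512\,\ln\frac{4k}{k-m+1}\,\big(\mathrm{OPT}_k+\epsilon\big).$$

The factor is $O(\log 4k)$ for $m=k$ and an absolute constant for $m=\lceil0.99k\rceil$. The proof needs two auxiliary results. The first says that the search finds the eigenvalue vector of any fixed $u$, to the accuracy of its own residual, with a probability that does not depend on $p$.

***Lemma 1:*** Let $u\in F$ be a unit vector, and put $\alpha=\max\{\operatorname{res}(u),\eta\}$. With probability at least $1/(5d^2)$, a run outputs a point $z$ with $\|z-\mu(u)\|^2\le156\alpha$.

*Proof:* Write $\mu=\mu(u)$, so that $\|\mu\|\le1$. Let $f(s,\omega)=\ln\operatorname{tr}e^{G(s,\omega)}$. Then $\nabla_\omega f=y$ and $\partial_sf=-\frac12\operatorname{tr}\varrho N$. In an eigenbasis of $G$ with eigenvalues $\lambda_i$, the second derivative of $\operatorname{tr}e^G$ in a symmetric direction $B$ is
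$$\sum_{i,j}B_{ij}^2\int_0^1e^{\theta\lambda_i+(1-\theta)\lambda_j}\,d\theta\le\operatorname{tr}(e^GB^2),$$
by convexity of the exponential. Since $\sum_tB_t^2\preceq N$, it follows that
$$\partial_sf+\tfrac12\Delta_\omega f\le-\tfrac12\|y\|^2.$$
All the derivatives appearing here are bounded.

Let $w(s)$ be a Brownian motion in $\mathbb R^p$ with drift $\mu$, started at zero and independent of $\xi$. Put $\psi(s)=\mathbb E\|y(s,w(s))-\mu\|^2$. Itô's formula gives
$$\frac d{ds}\mathbb Ef(s,w(s))\le\mathbb E\Big[\langle\mu,y\rangle-\tfrac12\|y\|^2\Big]=\tfrac12\|\mu\|^2-\tfrac12\psi(s).$$
We have $f(0,0)=\ln d$. Also, $f\ge\langle u,Gu\rangle$ implies $\mathbb Ef(s,w(s))\ge\frac s2(\|\mu\|^2-\operatorname{res}(u))$. Therefore
$$\int_0^s\psi\le2\ln d+s\alpha\qquad\text{for all }s\ge0. \tag{7}$$

Let $i\le J$ be the least nonnegative integer with $2^i\alpha\ge\frac14\ln d$. Let $\mathbb P$ be the law of $(\xi,\omega^0,\dots,\omega^i)$, and let $\mathbb P^*$ be the law of $(\xi,w(s_0),\dots,w(s_i))$. The variable $s_j$ has density $1/(s\ln2)$ on $[2^{j-1},2^j]$, so
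$$\mathbb E[s_j\psi(s_j)]=\frac1{\ln2}\int_{2^{j-1}}^{2^j}\psi.$$
Given $\xi$ and the past, both laws have Gaussian increments with covariance $s_jI$. Their means are $s_jz^j$ and $s_j\mu$, respectively. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)=\tfrac12\|\mu\|^2\,\mathbb Es_0+\tfrac12\sum_{j<i}\mathbb E[s_j\psi(s_j)]\le\frac12+\frac{9\ln d}{8\ln2}.$$
For $i\ge1$, the inequality uses (7) and $2^{i-1}\alpha<\frac14\ln d$. For $i=0$, the sum is empty.

Again by (7),
$$\mathbb E^*\|z^i-\mu\|^2=\mathbb E\psi(s_i)\le\frac{2^{1-i}}{\ln2}\big(2\ln d+2^i\alpha\big)\le\frac{18\alpha}{\ln2}\le26\alpha.$$
Thus the event $\mathcal A=\{\|z^i-\mu\|^2\le156\alpha\}$ has $\mathbb P^*(\mathcal A)\ge5/6$. Data processing gives $\mathrm{KL}(\mathbb P^*\|\mathbb P)\ge\mathbb P^*(\mathcal A)\ln(1/\mathbb P(\mathcal A))-\ln2$. Hence
$$\ln\frac1{\mathbb P(\mathcal A)}\le\frac65\Big(\frac12+\ln2+\frac{9\ln d}{8\ln2}\Big)\le\ln5+2\ln d.\qquad\blacksquare$$

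The second result concerns the rounding. This process never reads the operators, so its guarantee applies to each of them separately.

***Theorem 2:*** Let $V$ have nonzero columns $v_a$, and suppose that $VV^\top\preceq I$ has eigenvalues $\sigma_i$. Let $U=(u_1,\dots,u_\nu)$ be the output of the rounding up to any fixed time $\tau\ge0$.

(i) The number $\nu$ is distributed as a sum of independent Bernoulli variables with means $(1-e^{-\tau})\sigma_i$.

(ii) For every self-adjoint operator $A$,
$$\mathbb E|A|_U^2\le2\tau\sum_a\min_{z\in\mathbb R}\|(A-zI)v_a\|^2.$$

*Proof:* The process has boundedly many jumps and a bounded jump rate. The functions of the state used below are bounded and have bounded derivatives along the flow. By Dynkin's formula, the expected change of each is the integral of its expected *drift*. The drift is the derivative along the flow plus the sum of the possible jumps, weighted by their rates.

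(i) Fix $\zeta\in(0,1)$, and put $c(s)=(1-\zeta)(1-e^{s-\tau})$. Let $\nu_s$ be the number of selections up to time $s$, and define
$$D_s=\zeta^{\nu_s}\det(I-cS),\qquad Y=(I-cS)^{-1}.$$
Along the flow, $\dot S=S^2-S$ and $\dot c=c-1+\zeta$. Thus $\frac d{ds}(cS)=\zeta S-S(I-cS)$, and
$$\frac d{ds}\ln D_s=\operatorname{tr}S-\zeta\operatorname{tr}(YS).$$
After $u$ is selected, the new determinant is that of the compression of $I-cS$ to $u^\perp$. By Cramer's rule, $D_s$ is multiplied by $\zeta u^\top Yu$. The jumps therefore contribute
$$D_s\sum_a\big(\zeta v_a^\top Yv_a-\|v_a\|^2\big)=D_s\big(\zeta\operatorname{tr}(YS)-\operatorname{tr}S\big).$$
The drift is zero. Since $c(\tau)=0$, we obtain
$$\mathbb E\zeta^\nu=D_0=\prod_i\big(1-(1-\zeta)(1-e^{-\tau})\sigma_i\big),$$
which proves (i).

(ii) Let $Q$ project onto the orthogonal complement of the vectors selected so far, and put $\bar A=QAQ$. Note that $QV=V$. Let $Z$ be the diagonal matrix of the Rayleigh quotients $\langle v_a,\bar Av_a\rangle/\|v_a\|^2$, with entry zero for a zero column. Define
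$$R=\bar AV-VZ,\qquad\Psi=\|R\|^2,\qquad X=RV^\top.$$
Column $r_a$ of $R$ is orthogonal to $v_a$, and $Z$ minimizes $\|\bar AV-VZ\|$ among diagonal matrices. The initial value $\Psi_0$ is the sum in (ii). We show that the drift of $\Psi$ is nonpositive.

*Flow.* Nonzero columns remain nonzero, so $Z$ is differentiable. Its variation does not contribute, because $r_a\perp v_a$. Hence
$$\dot\Psi=\langle R,\bar ASV-SVZ\rangle-\|R\|^2.$$
The definition of $R$ gives $\bar AS-S\bar A=X-X^\top$. Therefore $\bar ASV-SVZ=(X-X^\top)V+SR$, and
$$\dot\Psi=\|X\|^2-\langle X,X^\top\rangle+\|V^\top R\|^2-\|R\|^2. \tag{8}$$

*Jumps.* Suppose that $u=v_a/\|v_a\|$ is selected. We have $(I-uu^\top)\bar Au=r_a/\|v_a\|$. If $Z$ is kept unchanged, the new residual matrix is
$$R'=(I-uu^\top)R-\frac{r_au^\top V}{\|v_a\|}.$$
The new value of $\Psi$ is at most $\|R'\|^2$. Using $r_a\perp u$, we find
$$\|v_a\|^2\big(\|R'\|^2-\|R\|^2\big)=-\|R^\top v_a\|^2-2r_a^\top Xv_a+\|r_a\|^2\|V^\top u\|^2.$$
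Now $\|V^\top u\|\le1$ and $\sum_ar_av_a^\top=X$. Summing over $a$ shows that the jumps contribute at most
$$-\|V^\top R\|^2-2\|X\|^2+\|R\|^2. \tag{9}$$
The sum of (8) and (9) is $-\frac12\|X+X^\top\|^2\le0$. Thus $\mathbb E\Psi_s\le\Psi_0$ for every $s$.

*Output.* Let $Q_j$ be the value of $Q$ just after the $j$th selection, and put $c_j=\|Q_jAu_j\|^2$. Selecting column $a$ gives $c_j=\|r_a\|^2/\|v_a\|^2$, and this happens at rate $\|v_a\|^2$. Consequently,
$$\mathbb E\sum_{j\le\nu}c_j=\int_0^\tau\mathbb E\Psi_s\,ds\le\tau\Psi_0.$$
Finally, $\sum_{j>i}\langle u_j,Au_i\rangle^2\le c_i$ by Bessel's inequality. Hence
$$|A|_U^2=\sum_jc_j+\sum_{i<j}\langle u_i,Au_j\rangle^2\le2\sum_jc_j.\qquad\blacksquare$$

The flow is what allows $k$ to be smaller than $d$. The term $\|R\|^2-\|V^\top R\|^2$ in (9) is the part of the residual that lies in directions not filled by $V$, and (8) cancels it exactly.

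*Proof of Theorem 1:* Fix an optimal system $u_1^*,\dots,u_k^*$. By Lemma 1 and a union bound, with probability at least $1-\delta/2$ the list contains, for every $j$, a point $z(j)$ with
$$\|z(j)-\mu(u_j^*)\|^2\le156\big(\operatorname{res}(u_j^*)+\epsilon/k\big).$$
The choice $M_z=\sum_{j:z(j)=z}u_j^*u_j^{*\top}$ is feasible for (6). By (5), step 2 finds a solution of value at most $b=157(\mathrm{OPT}_k+\epsilon)$. Applying (5) again gives
$$\sum_a\|v_a\|^2\operatorname{res}(v_a/\|v_a\|)\le b.$$
Sum Theorem 2(ii) over $A_1,\dots,A_p$. By Markov's inequality, one rounding has total residual greater than $16\tau b$ with probability at most $1/8$.

If a sum of independent Bernoulli variables has an integer mean, then that mean is a median [20]. Since $\sum_i\sigma_i=k$, trials with success probabilities $\sigma_i$ give at least $k$ successes with probability at least $1/2$. Delete each success independently with probability $e^{-\tau}$. By Theorem 2(i), the remaining number has the law of $\nu$. The expected number of deletions is $(k-m+1)/4$, so more than $k-m$ occur with probability at most $1/4$. Hence $\Pr(\nu\ge m)\ge1/4$.

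With probability at least $1/8$, a rounding therefore yields $m$ vectors of total residual at most $16\tau b$. All repetitions fail with probability at most $\delta/2$. ∎

### B. Generalization Guarantee

For an integer $q\ge0$, let $\theta_q^2$ be the minimum of $T^{-1}\sum_t\operatorname{dist}(L_t,\mathcal U)^2$ over subspaces $\mathcal U\subseteq\mathcal S$ of dimension at most $q$. Define
$$\varepsilon_{n,T}=\frac1{n\sqrt T}+\min_{q\ge0}\Big(\frac q{nT}+\frac{\theta_q}{\sqrt{nT}}\Big).$$
Taking $q=0$ shows that $\varepsilon_{n,T}\le2/\sqrt{nT}$ for all tasks.

***Theorem 3:*** There is an absolute constant $C$ such that, for all input distributions, all $n\ge2$, all $1\le m\le k$, and every possibly data-dependent dictionary $F$,
$$\mathbb E\mathcal R(\hat\Phi)\le C\ln\frac{4k}{k-m+1}\,\Big(\mathbb E\mathcal R_k^*(F)+\sqrt k\,\varepsilon_{n,T}\Big).$$

*Proof:* Let $L_1',\dots,L_T'\in\mathcal S$ be any random operators, and put
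$$\Theta'=\frac1T\sum_t\Gamma(L_t',L_t'),\qquad e=\|\hat\Theta-\Theta'\|,\qquad\beta=\frac1T\sum_t\|L_t'-L_t\|^2.$$
Since $\Theta'_F\in\mathcal C$, (3) gives $\|\tilde\Theta-\Theta_F'\|\le2e+\gamma$. By (2) and the seminorm property, every $\Phi\subset F$ of size at most $k$ satisfies
$$|\ell_\Phi(\tilde\Theta)-\ell_\Phi(\Theta')|\le\sqrt{2k}\,(2e+\gamma),$$
$$\mathcal R(\Phi)\le2\ell_\Phi(\Theta')+2\beta,\qquad\ell_\Phi(\Theta')\le2\mathcal R(\Phi)+2\beta.$$
Apply Theorem 1 conditionally on the data, and use $\mathcal R\le1$ on its failure event. For an absolute constant $C'$, this yields
$$\mathbb E\mathcal R(\hat\Phi)\le C'\tau\,\mathbb E\Big[\mathcal R_k^*(F)+\sqrt k\,(e+\gamma)+\beta\Big]. \tag{10}$$

We now choose $L_t'$. Let $E_{ti}=P_{x_{ti}}-L_t$ and $\Delta_t=n^{-1}\sum_iE_{ti}$. Then $\mathbb E\|E_{ti}\|^2\le1$ and $\mathbb E\|\Delta_t\|^2\le1/n$. Fix $q$. By the singular value decomposition, there is a deterministic orthogonal projection $\Pi$ on $\mathbb R^T$, of rank at most $q$, such that
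$$L_t^\perp=L_t-\sum_{t'}\Pi_{tt'}L_{t'}\quad\text{satisfies}\quad\frac1T\sum_t\|L_t^\perp\|^2=\theta_q^2.$$
Take $\Delta_t'=\sum_{t'}\Pi_{tt'}\Delta_{t'}$ and $L_t'=L_t+\Delta_t'$. Independence gives $\mathbb E\beta\le q/(nT)$. Bilinearity of $\Gamma$ and symmetry of $\Pi$ give
$$\begin{aligned}\hat\Theta-\Theta'={}&\frac1{Tn(n-1)}\sum_t\sum_{i\ne i'}\Gamma(E_{ti},E_{ti'})\\&+\frac1T\sum_t\big[\Gamma(L_t^\perp,\Delta_t)+\Gamma(\Delta_t,L_t^\perp)\big]-\frac1T\sum_t\Gamma(\Delta_t',\Delta_t').\end{aligned}$$
In the first term, the contributions of different tasks or different unordered pairs are uncorrelated. Its mean squared norm is at most $4/(Tn(n-1))\le8/(n^2T)$. The second term is a sum of independent centered variables, with mean squared norm at most $8\theta_q^2/(nT)$. The third has norm at most $\sqrt2\beta$. Substituting into (10) and minimizing over $q$ completes the proof. ∎

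The same proof covers future tasks. Suppose that the $\rho_t$ are drawn independently from one environment, and replace $\mathcal R(\Phi)$ by $\mathbb E_\rho|L_\rho|_\Phi^2$. Take $\Theta'=\mathbb E_\rho\Gamma(L_\rho,L_\rho)$ and $\beta=0$. Then $\mathbb Ee^2\le2/T$, so Theorem 3 holds with $T^{-1/2}$ in place of $\varepsilon_{n,T}$.

When exactly common eigenfunctions exist, the pooled data supply a suitable dictionary. Call $\langle\phi,\bar L\phi\rangle$ the *mean eigenvalue* of a unit function $\phi$, where $\bar L=T^{-1}\sum_tL_t$.

***Corollary 1:*** Suppose that the tasks have $k$ orthonormal common eigenfunctions with mean eigenvalues at least $\lambda>0$. Let $F$ be spanned by the eigenfunctions of $\hat L=(nT)^{-1}\sum_{t,i}P_{x_{ti}}$ with eigenvalues at least $\lambda/2$, enlarged to dimension $k$ if necessary. Then $\dim F\le2/\lambda$, and for $n\ge2$ and $m=k$,
$$\mathbb E\mathcal R(\hat\Phi)\le C\ln(4k)\Big(2\sqrt{\frac k{nT}}+\frac{16}{\lambda^2nT}\Big).$$
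With probability at least $1-16/(\lambda^2nT)$, every output has mean eigenvalue at least $\lambda/4$.

*Proof:* The dimension bound holds because $\hat L$ and $\bar L$ have trace at most one. Put $h=\|\hat L-\bar L\|$, so that $\mathbb Eh^2\le1/(nT)$. Let $Q$ project onto the orthogonal complement of $F$ before enlargement. Each common eigenfunction satisfies $\bar L\phi_j=\lambda_j\phi_j$ with $\lambda_j\ge\lambda$. Hence $(\hat L-\lambda_jI)Q\phi_j=Q(\hat L-\bar L)\phi_j$, which gives
$$\sum_j\|Q\phi_j\|^2\le4h^2/\lambda^2.$$

If $h\le\lambda/4$, no enlargement is needed, and every unit function in $F$ has mean eigenvalue at least $\lambda/4$. The polar factor of $((I-Q)\phi_j)_{j\le k}$ is an orthonormal system $\Phi'\subset F$. Applying $1-\cos\vartheta\le\sin^2\vartheta$ to the principal angles gives $\sum_j\|\phi_j'-\phi_j\|^2\le8h^2/\lambda^2$. The operator $L_t-\langle\phi_j,L_t\phi_j\rangle I$ annihilates $\phi_j$ and has operator norm at most one. Thus $\mathcal R(\Phi')\le8h^2/\lambda^2$.

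If $h>\lambda/4$, then $\mathcal R_k^*(F)\le1\le16h^2/\lambda^2$. The claims follow from Theorem 3 and Markov's inequality. ∎

## V. Lower Bounds

We now show that the sample requirements above are close to necessary, even when all eigenfunctions are common.

***Theorem 4:*** Let $k,T\ge2$, and let $K$ be the linear kernel on the unit sphere of $\mathbb R^k$. For every estimator $\hat\Phi$ of an orthonormal basis, there are tasks with $\mathcal R_k^*(\mathcal H)=0$ such that
$$\mathbb E\mathcal R(\hat\Phi)\ge\frac1{320\,n}\min\Big\{1,\sqrt{\frac kT}\Big\}.$$
For $n=1$, the right-hand side can be replaced by $1/256$, for every $T$.

*Proof:* We use Assouad's method. Put $g=\lfloor\min\{k,T\}/2\rfloor$ and $h=\lfloor T/(2g)\rfloor$, so that $gh\ge T/4$. Choose $g$ mutually orthogonal planes with projections $\Pi_b$. In plane $b$, fix an orthonormal basis $e,e'$. Call $\{e,e'\}$ pair $0$ and $\{(e\pm e')/\sqrt2\}$ pair $1$.

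Draw an independent uniform bit $\chi_b$ for each plane, and assign $2h$ tasks to the plane. Half of them are *plain*: they are uniform on the four points. For each of the others, draw an independent uniform sign $\varsigma_t$ and change the probabilities of pair $\chi_b$ to $(1\pm\varsigma_t\kappa)/4$, where $\kappa\in(0,1]$. Any remaining tasks are plain tasks of the first plane. The resulting operators are $\Pi_b/2$ and $\Pi_b/2+\varsigma_t\kappa D_{b,\chi_b}/4$, where
$$D_{b,0}=ee^\top-e'e'^\top,\qquad D_{b,1}=ee'^\top+e'e^\top.$$
They all commute, so $\mathcal R_k^*(\mathcal H)=0$.

Since $|X|_\Phi^2+|X+Y|_\Phi^2\ge\frac12|Y|_\Phi^2$, every orthonormal basis satisfies
$$\mathcal R(\Phi)\ge\frac{h\kappa^2}{32T}\sum_b|D_{b,\chi_b}|_\Phi^2. \tag{11}$$
It also satisfies
$$|D_{b,0}|_\Phi^2+|D_{b,1}|_\Phi^2=4-\sum_j\|\Pi_b\phi_j\|^4\ge2. \tag{12}$$

Fix either value of $\chi_b$, and average the law of the data of plane $b$ over the signs. Its chi-square divergence from the uniform law is
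$$\Big[\tfrac12(1+\kappa^2/2)^n+\tfrac12(1-\kappa^2/2)^n\Big]^h-1\le e^{hn^2\kappa^4/8}-1.$$
Take $\kappa^2=1/(n\sqrt h)$. The laws for $\chi_b=0$ and $\chi_b=1$ are then within total variation distance $\sqrt{e^{1/8}-1}<1/2$. The data of the other planes are independent of these data and of $\chi_b$. By (12), $\mathbb E|D_{b,\chi_b}|_{\hat\Phi}^2\ge1/2$.

Now (11) shows that the risk, averaged over the bits and signs, is at least $\kappa^2/256$. Some choice of bits and signs attains this value. The first claim follows from $h\le T/(2g)$ and $2g\ge\frac23\min\{k,T\}$. For $n=1$, the divergence is zero for every $\kappa$, and we take $\kappa=1$. ∎

For each fixed $n\ge2$, Theorems 3 and 4 determine the minimax rate as $\min\{1,\sqrt{k/T}\}$, up to the factor $\log k$. Commuting symmetric operators on $\mathbb R^k$ have $\theta_k=0$. On this class, the bounds therefore match in $n$ as well once $T\ge k^2$, at the rate $n^{-1}\sqrt{k/T}$.

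Exact minimization is NP-hard already for $k=1$. Given a graph on $d$ vertices, take one operator $X_{ij}=e_ie_j^\top+e_je_i^\top$ for each edge, and put $W=dI-\sum X_{ij}^2\succeq0$. For the operators (4), a unit vector has residual $d/4-\sum_{\text{edges}}u_i^2u_j^2$. By the Motzkin–Straus theorem [21], the maximum of this sum is $\frac12(1-1/\omega)$, where $\omega$ is the clique number.

## VI. Conclusion

In this paper, we showed that the common eigenfunctions of many tasks can be learned in polynomial time from two unlabeled examples per task, whatever the unique parts of the tasks may be. The approximation factor depends only on the number of functions sought, and the statistical error does not depend on the dimension.

Three questions remain. We do not know whether the factor $\log k$ is necessary for efficient algorithms. When the operators span many dimensions, our upper and lower bounds can differ by a further factor $\sqrt n$. Finally, the constants are not optimized, and the practical performance of the method has not been tested.
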